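\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{remark}{\it Remark}[section]
\newtheorem{definition}{\it Definition}[section]
\newtheorem{proposition}{\it Proposition}[section]
\newtheorem{theorem}{\it Theorem}[section]
\newtheorem{lemma}{\it Lemma}[section]

\newcommand{\tra}[1]{\,{\vphantom{#1}}^{\textsc{t}}\!{#1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{How long is the discrete action least?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the second variation of the discrete actions of Ryckelynck and Smoch, in which the velocity is replaced with a finite difference cut off at the ends of the time interval. The classical action of the harmonic oscillator is least up to half a period. We prove that a real consistent operator loses this property after at most a quarter of a period if it is a seven-point operator, or if its parasitic roots satisfy no odd multiplicative relation. Then we construct operators which come arbitrarily close to half a period, and we show that none attains it. More generally, we characterize the quadratic lagrangians with a restoring potential for which some operator makes the discrete action least for all small time delays.
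\end{abstract}

\maketitle

\section{Introduction}

An extremal with fixed ends minimizes a regular quadratic action until the first conjugate point, which for the harmonic oscillator comes after half a period \cite{GF}. There are two ways to discretize this setting. In the first one, a path is a finite sequence whose first and last terms are prescribed \cite{MW}, and Jacobi's theory has a well-known counterpart \cite{AP,FTT}. In the second one, due to Cresson \cite{Cre}, time remains continuous and only the derivative is sampled. Ryckelynck and Smoch \cite{RS1} developed this second approach for the actions
\begin{equation}
\mathcal{A}_{disc}(\bx)=\int_a^b\mathcal{L}(t,\bx,\Box_\varepsilon\bx)\,dt,\qquad
\Box_\varepsilon\bx(t)=\frac1\varepsilon\sum_{\ell=-N}^N\gamma_\ell\,\bx(t+\ell\varepsilon)\chi_{-\ell}(t),
\label{box}
\end{equation}
where $\chi_{-\ell}(t)$ is $1$ if $t+\ell\varepsilon\in[a,b]$ and $0$ otherwise. They obtained the first order condition and found the operators for which it tends to the classical one. Solutions of this condition are studied in \cite{RS2}.

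We ask here whether these critical points are minimizers. The answer depends on the characteristic functions in (\ref{box}), which turn $\Box_\varepsilon$ into a family of square Toeplitz matrices $T_n=(\gamma_{l-j})_{1\le j,l\le n}$. For the oscillator of frequency $\omega$, the discrete action is least, uniformly for small $\varepsilon$, if and only if
\begin{equation}
\omega(b-a)<\tau(\gamma):=\liminf_{n\to\infty}\;n\,s_{\min}(T_n),
\label{tau}
\end{equation}
where $s_{\min}$ is the smallest singular value. The classical threshold is $\pi$, while Euler's forward and backward differences give $\pi/2$ and the symmetric difference gives $0$.

Our first aim is to show that $\pi/2$ is hard to beat. A real consistent operator with $\tau(\gamma)>\pi/2$ must have $N\ge4$ and at least six characteristic roots on the unit circle, tied by a multiplicative relation. Our second aim is to show that nevertheless
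\begin{equation}
\sup_\gamma\tau(\gamma)=\pi,
\label{sup}
\end{equation}
the supremum not being attained. The operators which approach it use their parasitic waves to link the two ends of $[a,b]$. In this way they impose, for \emph{all} small $\varepsilon$, a boundary condition as close as we wish to $\bx(b)=-\bx(a)$. Our third aim is to treat in the same way all the quadratic lagrangians with a restoring potential, in any dimension.

The value $\pi/2$ for Euler's operators is contained in the inequalities of Fan, Taussky and Todd \cite{FTT}. For band matrices, the order of growth of $T_n^{-1}$ is related to the roots of the symbol in \cite{AB,Berg,BG}. Exact constants for nonnegative symbols with one zero go back to Kac, Murdock, Szeg\H{o}, Parter and Widom, see \cite{BW}. For the norm of a Toeplitz matrix with several Fisher--Hartwig singularities at rational angles, B\"ottcher and Virtanen \cite{BV} proved that the constant is the largest of the individual ones. By (\ref{sup}), inverses behave differently: further zeros on the circle can divide $\|T_n^{-1}\|$ by almost two, for all large $n$ at once. We know of no earlier work on this extremal problem.

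In Section 2, we define the least action property and reduce it to the matrices $T_n$. In Section 3, we compute $T_n^{-1}$ to leading order and read off the boundary condition hidden in it. In Section 4, we recognize in this condition a Shanks transform and deduce the quarter-period barrier. In Section 5, which is the core of the construction, we produce periodic sequences of mean $0$ whose Shanks transform is uniformly close to $1$. Section 6 contains the main theorem and the proof of (\ref{sup}).

We write L.A.P. for the least action property of Definition \ref{defLAP}.

\section{Notation and framework}

Since we deal with minima, the operators and the lagrangians are real. The symbol of (\ref{box}) is $\gamma(z)=\sum_\ell\gamma_\ell z^\ell$, and it does not depend on $\varepsilon$. We denote by $\mathcal{R}$ the set of the real symbols, with $N$ arbitrary, such that $\gamma(1)=0$ and $\gamma'(1)=1$. They describe the real elements of the spaces $\tilde{\mathcal{O}}_{N,\varepsilon}$ of \cite{RS1}. Euler's operators have the symbols $z-1$ and $1-1/z$. The notation $\|\cdot\|$ stands for euclidean norms, $L^2$ norms and the associated operator norms.

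As in \cite{RS1}, a quadratic lagrangian on $\mathbb{R}^d$ is
\[
\mathcal{L}=\tfrac12\tra{\dot\bx}P\dot\bx+\tfrac12\tra{\bx}Q\bx+\tra{\bx}R\dot\bx+\tra{J_1}\dot\bx+\tra{J_2}\bx+J_3,
\]
with coefficients smooth in $t$, $P$ and $Q$ symmetric and $R$ skew-symmetric. We say that $\mathcal{L}$ is \emph{restoring} if $P(t)$ is positive definite and $Q(t)$ is negative semidefinite on $[a,b]$, and we assume this throughout. The quadratic parts of the classical and discrete actions are $\mathcal{B}(\bx,\dot\bx)$ and $\mathcal{B}(\bx,\Box_\varepsilon\bx)$, where
\[
\mathcal{B}(\bx,\by)=\int_a^b\left(\tfrac12\tra{\by}P\by+\tfrac12\tra{\bx}Q\bx+\tra{\bx}R\by\right)dt .
\]

\begin{definition}
A symbol $\gamma\in\mathcal{R}$ has the L.A.P. for $\mathcal{L}$ if there exists $c>0$ such that $\mathcal{B}(\bx,\Box_\varepsilon\bx)\ge c\|\bx\|^2$ for all small $\varepsilon$ and all $\bx\in L^2([a,b],\mathbb{R}^d)$.
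\label{defLAP}
\end{definition}

Every critical point $\bx$ then satisfies $\mathcal{A}_{disc}(\bx+\mathbf{h})\ge\mathcal{A}_{disc}(\bx)+c\|\mathbf{h}\|^2$. As $\Box_\varepsilon$ is bounded on $L^2$, the definition is unchanged if we use only the variations of \cite{RS1}, which are piecewise continuous and vanish at $a$ and $b$.

\begin{definition}
For $\theta\in\mathbb{R}$, let $V_\theta\by(t)=\int_a^t\by-\theta\int_a^b\by$. We denote by $\mathcal{J}(\mathcal{L})$ the set of the $\theta$ such that $\mathcal{B}(V_\theta\by,\by)>0$ for all nonzero $\by\in L^2$.
\end{definition}

The operator $V_\theta$ is the inverse of $d/dt$ on the functions of $H^1$ satisfying
\begin{equation}
(1-\theta)\bx(a)+\theta\bx(b)=0.
\label{bc}
\end{equation}
It is compact and $P>0$, so $\theta\in\mathcal{J}(\mathcal{L})$ implies $\mathcal{B}(V_\theta\by,\by)\ge c\|\by\|^2$ for some $c>0$. Hence $\mathcal{J}(\mathcal{L})$ is open. It is an interval, possibly empty, because $\mathcal{B}$ is concave in its first argument.

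Following Widom (see \cite{BV,BW}), we identify a sequence $(\bx_j)_{1\le j\le n}$ with a step function on the partition of $[a,b]$ into $n$ equal cells. If $A$ is a matrix of size $n$, then $\frac{b-a}nA$ acts as the integral operator whose kernel is $A_{jl}$ on the product of the cells $j$ and $l$.

\begin{lemma}
The symbol $\gamma$ has the L.A.P. for $\mathcal{L}$ if and only if, for some $c>0$, all large $n$ and all step functions $\bx$,
\begin{equation}
\mathcal{B}(\bx,\by)\ge c(\|\bx\|^2+\|\by\|^2),\qquad\mbox{where }\by=\frac n{b-a}T_n\bx .
\label{grid}
\end{equation}
In that case, $T_n$ is invertible for large $n$ and $\|T_n^{-1}\|=O(n)$.
\label{lemgrid}
\end{lemma}

\begin{proof}
Since $\mathcal{B}(\bx,\by)\ge c_1\|\by\|^2-C\|\bx\|^2$, we may replace $\|\bx\|^2$ with $\|\bx\|^2+\|\Box_\varepsilon\bx\|^2$ in Definition \ref{defLAP}. For $0<s<\varepsilon$, the grid $(a+s+\varepsilon\mathbb{Z})\cap[a,b]$ has $n$ points, with $|n\varepsilon-(b-a)|\le\varepsilon$, and $\Box_\varepsilon$ acts on it as $T_n/\varepsilon$. Both sides of the inequality are integrals in $s$ of sums over these grids, so it holds if and only if it holds on almost every grid. After multiplication by $\varepsilon$, the two sums differ from the two sides of (\ref{grid}) by $O(1/n)(\|\bx\|^2+\|\by\|^2)$. Every large $n$ occurs, for instance with $\varepsilon=(b-a)/n$, and the equivalence follows. Since $Q\le0$, (\ref{grid}) gives $c\|\bx\|^2\le C\|\by\|^2+C\|\bx\|\|\by\|$, whence the last claim.
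\end{proof}

For $\mathcal{L}=\frac12(\dot x^2-\omega^2x^2)$, this lemma is the criterion (\ref{tau}). If $\omega(b-a)>\tau(\gamma)$, the same decomposition shows that $\mathcal{A}_{disc}$ is unbounded below for arbitrarily small values of $\varepsilon$.

Let $W_n(\theta)$ be the matrix with entries $1_{l<j}-\theta$, $1\le j,l\le n$.

\begin{lemma}
If $\theta\in\mathcal{J}(\mathcal{L})$, there exists $\delta>0$ such that the L.A.P. for $\mathcal{L}$ holds whenever $T_n$ is invertible for large $n$ and
\begin{equation}
\limsup_{n\to\infty}\frac1n\|T_n^{-1}-W_n(\theta)\|\le\delta .
\label{close}
\end{equation}
\label{lemsuff}
\end{lemma}

\begin{proof}
The kernels of $V_\theta$ and $\frac{b-a}nW_n(\theta)$ differ only on the diagonal cells. So, in the notation of (\ref{grid}), $\|\bx-V_\theta\by\|\le((b-a)\delta+o(1))\|\by\|$. For small $\delta$, (\ref{grid}) follows from $\mathcal{B}(V_\theta\by,\by)\ge c\|\by\|^2$.
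\end{proof}

\begin{remark}\rm
We have $T_n^{-1}=W_n(1)$ for the forward difference and $T_n^{-1}=W_n(0)+I$ for the backward one. They have the L.A.P. when $1\in\mathcal{J}(\mathcal{L})$ and when $0\in\mathcal{J}(\mathcal{L})$ respectively. In both cases, (\ref{bc}) leaves one end free.
\label{remEuler}
\end{remark}

\section{Inverses of the truncated operators}

In this section we find the boundary conditions imposed by an arbitrary $\gamma\in\mathcal{R}$. Let $Z$ be the set of the roots of $\gamma$ on the unit circle. Sorting all the roots by modulus, we write
\begin{equation}
\gamma(z)=z^{k-m}\,\Pi(z)\,u(1/z)\,v(z),\qquad v(1)=1,
\label{fact}
\end{equation}
where $k\in\mathbb{Z}$, the monic polynomial $\Pi$ of degree $m$ collects the roots in $Z$, and the real polynomials $u,v$ have no zero in the closed unit disc. The reflected symbol $-\gamma(1/z)\in\mathcal{R}$ has the matrices $-\tra{T_n}$ and the same set $Z$, and $k$ is replaced with $m-k$.

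When the roots in $Z$ are simple, we introduce three real sequences of mean $1$,
\[
\phi_j=\sum_{\zeta\in Z}\frac{\zeta^j}{\gamma'(\zeta)},\qquad
\psi_j=\sum_{\zeta\in Z}\frac{v(\zeta)\zeta^j}{\gamma'(\zeta)},\qquad
g_j=\sum_{\zeta\in Z}\frac{v(\zeta)^2\zeta^j}{\gamma'(\zeta)},
\]
and the Hankel matrices $H_n=(g_{n+r+s})_{0\le r,s<k}$, which are empty if $k=0$. Such sequences are \emph{recurrent}: there are arbitrarily large shifts which change them uniformly as little as we wish.

\begin{theorem}
We have $\|T_n^{-1}\|=O(n)$ if and only if the roots in $Z$ are simple, $0\le k\le m$, and the matrices $H_n$, $n\in\mathbb{Z}$, have uniformly bounded inverses. In that case $\|T_n^{-1}-S_n\|=O(\sqrt n)$, where
\begin{equation}
(S_n)_{jl}=1_{l<j}\,\phi_{j-1-l}-\sum_{0\le r,s<k}\psi_{j-1+r}\,(H_n^{-1})_{rs}\,\psi_{n-l+s}.
\label{Sn}
\end{equation}
\label{thminv}
\end{theorem}

\begin{proof}
We use the classical reduction of a band system to conditions at the roots of its symbol, see \cite{Tre}. We set $\hat x(z)=\sum_jx_jz^{-j}$.

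If $\zeta\in Z$ is a multiple root, the vector $x_j=\zeta^jw(j/n)$, with $w\in C_c^\infty(]0,1[)$, satisfies $\|T_nx\|=O(n^{-2})\|x\|$. If $k>m$, the sequence given by $\hat x=z^{-1}/u(1/z)$ decays exponentially and $\gamma\hat x$ contains no negative power of $z$. Truncating it, we see that $s_{\min}(T_n)$ is exponentially small. The same holds for $k<0$ by reflection. So we assume from now on that the roots are simple, that $0\le k\le m$ and that $n$ is large.

Let $x\in\mathbb{C}^n$ and $y=T_nx$. Then
\begin{equation}
\gamma(z)\hat x(z)=F(z)+\hat y(z)+z^{-n-1}G(1/z),
\label{gen}
\end{equation}
where $F,G$ are polynomials with $\deg F<k+\deg v$ and $\deg G<m-k+\deg u$. By euclidean division, $F=vp+p_1$ and $G=uq+q_1$, with $\deg p<k$ and $\deg q<m-k$. We identify polynomials with their vectors of coefficients and we set $\nu=\|F\|+\|G\|$.

The right hand side of (\ref{gen}) vanishes at the roots of $v$, with their multiplicities. These roots have modulus greater than $1$. Hence the relevant derivatives of the last two terms are there $O(\|y\|)$ and $O(\sigma^n\nu)$, for some fixed $\sigma<1$. Hermite interpolation then bounds $p_1$. After multiplying (\ref{gen}) by $z^{n+1}$ and changing $z$ into $1/z$, the roots of $u$ give the same bound for $q_1$. Thus
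\[
\|p_1\|+\|q_1\|=O(\delta),\qquad\mbox{where }\delta=\|y\|+\sigma^n\nu .
\]
At $\zeta\in Z$, (\ref{gen}) now reads
\begin{equation}
v(\zeta)p(\zeta)+\hat y(\zeta)+\zeta^{-n-1}u(1/\zeta)q(1/\zeta)=O(\delta).
\label{atZ}
\end{equation}
These $m$ equations control $q$, and $|\hat y(\zeta)|\le\sqrt n\|y\|$. Absorbing $\sigma^n\nu$, we get
\begin{equation}
\nu\le C(\|p\|+\sqrt n\|y\|).
\label{nu}
\end{equation}
For $0\le r<k$, we multiply (\ref{atZ}) by $v(\zeta)\zeta^{n+r}/\gamma'(\zeta)$ and sum over $Z$. The third term gives $\sum_\zeta\zeta^{r-1+m-k}q(1/\zeta)/\Pi'(\zeta)$, which is zero because the numerator is a polynomial of degree at most $m-2$. Therefore
\begin{equation}
H_np+\beta(y)=O(\delta),\qquad\mbox{where }\beta(y)_r=\sum_{l=1}^n\psi_{n-l+r}\,y_l .
\label{Hp}
\end{equation}
In a thin annulus outside the unit circle, $1/\gamma(z)$ is the sum of $\sum_{j\ge1}\phi_{j-1}z^{-j}$ and of a Laurent series with summable coefficients. Dividing (\ref{gen}) by $\gamma$, we obtain for $1\le j\le n$
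\begin{equation}
x_j=\sum_{1\le l<j}\phi_{j-1-l}\,y_l+\sum_{0\le r<k}\psi_{j-1+r}\,p_r+x'_j,\qquad
\|x'\|\le C(\|p\|+\sqrt n\|y\|).
\label{rep}
\end{equation}
Indeed, the summable series contributes $O(\|y\|+\nu)$ to $\|x'\|$, and $p_1$ contributes $O(\sqrt n\,\delta)$.

Suppose that the $H_n^{-1}$ are bounded. Then (\ref{nu}) and (\ref{Hp}) give $\|p\|+\nu=O(\sqrt n\|y\|)$, and next $p=-H_n^{-1}\beta(y)+O(\|y\|)$. So (\ref{rep}) becomes $\|x-S_ny\|\le C\sqrt n\|y\|$. This shows that $T_n$ is injective and gives the estimate. Clearly $\|S_n\|=O(n)$.

Suppose conversely that $\|T_n^{-1}\|=O(n)$. We have $\sum_r\psi_{j+r}p_r=\sum_\zeta v(\zeta)p(\zeta)\zeta^j/\gamma'(\zeta)$ with $\deg p<m$, and distinct exponentials are asymptotically orthogonal. Hence, for all $p\in\mathbb{C}^k$ and on any $n$ consecutive integers $j$,
\begin{equation}
\sum_j\Big|\sum_r\psi_{j+r}p_r\Big|^2\ge cn\|p\|^2 .
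\label{gram}
\end{equation}
With (\ref{rep}) and $\|x\|\le Cn\|y\|$, this gives $\|p\|\le C\sqrt n\|y\|$. By (\ref{gram}) again, each unit vector $\beta\in\mathbb{C}^k$ is equal to $\beta(y)$ for some $y$ of norm $O(n^{-1/2})$. Then (\ref{Hp}) provides a bounded $p$ such that $H_np+\beta=O(n^{-1/2})$. So the $H_n$ have bounded inverses for large $n$, and for all $n\in\mathbb{Z}$ by recurrence.
\end{proof}

We denote by $\theta_n$ the sum of the entries of $H_n^{-1}$, with $\theta_n=0$ if $k=0$.

\begin{proposition}
If $\gamma$ has the L.A.P. for $\mathcal{L}$, then the closure of $\{\theta_n,\ n\in\mathbb{Z}\}$ is a compact subset of $\mathcal{J}(\mathcal{L})$.
\label{propnec}
\end{proposition}

\begin{proof}
By Lemma \ref{lemgrid}, Theorem \ref{thminv} applies and $(\theta_n)$ is bounded. By recurrence, each point $\theta$ of the closure is the limit of $\theta_n$ along some sequence $n\to+\infty$. The entry (\ref{Sn}) is the sum of $1_{l<j}-\theta_n$ and of a fixed number of terms $1_{l<j}\zeta^{j-l}$ with $\zeta\neq1$, or $\zeta_1^j\zeta_2^{-l}$ with $(\zeta_1,\zeta_2)\neq(1,1)$, having bounded coefficients. As step functions on $[a,b]^2$, these terms tend weakly to $0$.

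Let $\by\in L^2$, let $\by_n\to\by$ be step functions and let $\bx_n=\frac{b-a}nT_n^{-1}\by_n$. Then $\bx_n$ tends weakly to $V_\theta\by$. Since $Q\le0$, we deduce from (\ref{grid}) that $\mathcal{B}(V_\theta\by,\by)\ge\limsup\mathcal{B}(\bx_n,\by_n)\ge c\|\by\|^2$.
\end{proof}

\section{Operators which do no better than Euler's}

The numbers $\theta_n$ are familiar in the acceleration of convergence. Let $\Delta h_n=h_{n+1}-h_n$. The transform of order $k$ of Shanks \cite{Sha} is
\begin{equation}
e_k(h)_n=\frac{\det(\Delta^{r+s}h_n)_{0\le r,s\le k}}{\det(\Delta^{r+s}h_n)_{1\le r,s\le k}},
\label{shanks}
\end{equation}
and it is defined when the denominator is not zero. We have $e_0(h)=h$ and $e_k(\alpha h+\beta)=\alpha e_k(h)+\beta$ for constants $\alpha\neq0$ and $\beta$.

The unipotent change of basis from $z^r$ to $(z-1)^r$ transforms $(h_{n+r+s})$ into $(\Delta^{r+s}h_n)$ by congruence, and the vector $(1,\ldots,1)$ into $(1,0,\ldots,0)$. So the numerator of (\ref{shanks}) is the Hankel determinant of $h$, and Cramer's rule gives
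\begin{equation}
\theta_n=1/e_{k-1}(g)_n
\label{thetashanks}
\end{equation}
as soon as one of $\theta_n$ and $e_{k-1}(g)_n$ is defined and nonzero. Since $g$ has mean $1$, the problem is to know whether a Shanks transform can stay on one side of the mean.

\begin{theorem}
Let $\gamma\in\mathcal{R}$ satisfy one of the following conditions.
\begin{enumerate}
\item[(i)] No product of an odd number of elements of $Z\setminus\{1\}$, repetitions being allowed, is equal to $1$.
\item[(ii)] The set $Z$ has at most five elements.
\item[(iii)] $N\le3$.
\end{enumerate}
If $\gamma$ has the L.A.P. for a restoring lagrangian $\mathcal{L}$, then $\mathcal{J}(\mathcal{L})$ contains $0$ or $1$. So one of Euler's operators has the L.A.P. for $\mathcal{L}$ as well.
\label{thmbarrier}
\end{theorem}

\begin{proof}
Reversing time exchanges $\gamma(z)$ with $-\gamma(1/z)$ and $\theta$ with $1-\theta$, so we may suppose $k\le m/2$. Assume that the interval $\mathcal{J}(\mathcal{L})$ contains neither $0$ nor $1$. By Proposition \ref{propnec}, $k\ge1$ and the numbers $1/\theta_n-1$ have a constant sign and stay away from $0$. By (\ref{thetashanks}), one of the sequences $h=\pm(g-1)$, which have mean $0$, satisfies
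\begin{equation}
e_{k-1}(h)_n>\delta>0\qquad\mbox{for all }n\in\mathbb{Z}.
\label{oneside}
\end{equation}

$(i)$. By Kronecker's approximation theorem, there are integers $n_j$ such that $\zeta^{n_j}\to-1$ for all $\zeta\in Z\setminus\{1\}$. Then $h_{n+n_j}\to-h_n$ for each $n$, so $e_{k-1}(h)_{n_j}\to-e_{k-1}(h)_0$. This contradicts (\ref{oneside}).

$(ii)$. Here $k\le2$, and (\ref{oneside}) is absurd if $k=1$. Let $k=2$. The sequence $w=h-\delta$ has a negative mean, and
\begin{equation}
e_1(w)_{j-1}=\frac{w_{j-1}w_{j+1}-w_j^2}{w_{j-1}-2w_j+w_{j+1}}=w_j+\frac{\alpha_j\beta_j}{\alpha_j+\beta_j}>0,
\label{aitken}
\end{equation}
where $\alpha_j=w_{j-1}-w_j$ and $\beta_j=w_{j+1}-w_j$. If $\alpha_j,\beta_j\ge0$, this number is at most $\min(w_{j-1},w_{j+1})$. So both neighbours of a local minimum are positive.

If $0\ge w_{j-1}\ge w_j$, it follows step by step that $w_j>w_{j+1}>w_{j+2}>\cdots$, which is impossible for a recurrent sequence. The case $w_{j-1}\le w_j\le0$ is symmetric. Hence each term $w_j\le0$ has two positive neighbours, and (\ref{aitken}) gives $|w_j|<\sqrt{w_{j-1}w_{j+1}}\le\frac12(w_{j-1}+w_{j+1})$. Summing these inequalities, we find that the mean of $w$ is nonnegative, a contradiction.

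$(iii)$. We have $m\le6$, and by $(ii)$ only $m=6$ remains. Then $\gamma$ is a multiple of $z^{-3}\Pi(z)$, so $\gamma(1/z)=\pm\gamma(z)$, and the sign is minus because $\gamma'(1)\neq0$. Thus $T_n$ is skew-symmetric and singular for odd $n$, contrary to Lemma \ref{lemgrid}.
\end{proof}

\begin{remark}\rm
The last argument shows that no antisymmetric symbol has the L.A.P. for a restoring lagrangian. This applies to the symmetric difference, which is the only real member of the oscillatory family of \cite[Proposition 5.1]{RS1}.
\end{remark}

\section{Periodic sequences with an almost constant Shanks transform}

The Shanks transform is designed to recover the constant term of a sum of exponentials, see \cite{Sha,Sid}. We show in this section that it can settle, with any accuracy and for all $n$, on a wrong value. Let us call $\Lambda>1$ \emph{admissible} if there exist $k$ and a real periodic sequence $h$ of mean $0$ such that $e_k(h)_n$ is defined and lies in $[1,\Lambda]$ for all $n$.

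\begin{theorem}
Every $\Lambda>1$ is admissible.
\label{thmshanks}
\end{theorem}

We start from one example and then prove that no example is optimal.

\begin{lemma}
Some $\Lambda$ is admissible.
\label{lembase}
\end{lemma}

\begin{proof}
Let $w$ have period $14$, with $w_j=\cos(j\pi/8)$ for $|j|\le7$. Its mean is $\mu=(1+\cos\frac\pi8)/14>0$. With $d_j=w_{j-1}-2w_j+w_{j+1}$, we have
\[
e_2(w)_{j-2}=\frac{\det(w_{j-2+r+s})_{0\le r,s\le2}}{d_{j-1}d_{j+1}-d_j^2}.
\]
For $|j|\le5$, the numerator is $0$ and the denominator is $-(2-2\cos\frac\pi8)^2\sin^2\frac\pi8$. For $j=\pm6$ they are $-0.042\ldots$ and $0.013\ldots$, and for $j=7$ they are $0.112\ldots$ and $-0.176\ldots$ So $e_2(w)\le0$ everywhere, and $h=1-w/\mu$ has mean $0$ and satisfies $e_2(h)\ge1$.
\end{proof}

To improve an example, we add it as a small and fast ripple to a smooth profile $f$, in the spirit of convex integration \cite{Gro}. We set
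\begin{equation}
E(t,X)=\frac1{f''X-f'''^2}\det\begin{pmatrix}f&f'&f''\\f'&f''&f'''\\f''&f'''&X\end{pmatrix}.
\label{E}
\end{equation}
For $X=f^{(4)}(t)$, this is Wynn's confluent form of $e_2$ \cite{Wyn}. We say that $(f,c,\beta)$ is a \emph{$\Lambda$-profile} if $f$ and $c$ are smooth real functions with a common period, $c$ does not vanish, and
\[
E\big(t,f^{(4)}(t)+c(t)x\big)\mbox{ is defined and lies in }]-\beta,\beta[\mbox{ for all }t\in\mathbb{R},\ x\in[1,\Lambda].
\]

\begin{lemma}
If $\Lambda$ is admissible and $(f,c,\beta)$ is a $\Lambda$-profile, there exist $k'$ and real periodic sequences $\tilde h$, with means arbitrarily close to that of $f$, such that $e_{k'}(\tilde h)$ is everywhere defined and lies in $]-\beta,\beta[$.
\label{lemripple}
\end{lemma}

\begin{proof}
Let $h$ and $k$ be given by admissibility, and let $L$ be a period of $h$. Since $h$ has mean $0$, there is an $L$-periodic sequence $w$ with $\Delta^4w=h$. Let $\eta$ be the period of $(f,c)$ divided by a large multiple of $L$, and
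\[
\tilde h_n=f(n\eta)+\eta^4c(n\eta)w_n .
\]
This sequence is periodic and its mean tends to that of $f$ as $\eta\to0$. Uniformly in $n$, the functions being evaluated at $t=n\eta$,
\[
\Delta^r\tilde h_n=\left\{\begin{array}{ll}
\eta^r(f^{(r)}+O(\eta))&\mbox{if }r\le3,\\
\eta^4(f^{(4)}+c\,h_n+O(\eta))&\mbox{if }r=4,\\
\eta^4(c\,\Delta^{r-4}h_n+O(\eta))&\mbox{if }r\ge5.
\end{array}\right.
\]
In the matrix $(\Delta^{r+s}\tilde h_n)_{0\le r,s\le k+2}$, we divide the row and the column of index $r$ by $\eta^{\min(r,2)}$. This does not change the quotient (\ref{shanks}). Up to $O(\eta)$, the result is the sum of two blocks which overlap in one entry. The first one, on the indices $0,1,2$, is the matrix in (\ref{E}) with $X=f^{(4)}$. The second one, on the indices $2,\ldots,k+2$, is $c\,(\Delta^{r+s}h_n)_{0\le r,s\le k}$.

We eliminate the indices $3,\ldots,k+2$ by a Schur complement (see \cite{BNM} for this view of the Shanks table). Up to $O(\eta)$, the two determinants in $e_{k+2}(\tilde h)_n$ are $c^k\det(\Delta^{r+s}h_n)_{1\le r,s\le k}$ times the numerator and the denominator of (\ref{E}), with $X=f^{(4)}+c\,e_k(h)_n$. By periodicity, the common factor and this denominator stay away from $0$. Hence
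\[
e_{k+2}(\tilde h)_n=E\big(t,f^{(4)}+c\,e_k(h)_n\big)+O(\eta),
\]
and the result holds for small $\eta$, with $k'=k+2$.
\end{proof}

\begin{lemma}
Let $\Lambda>1$ and $\rho=(\Lambda+1)/(\Lambda-1)$. There exists a $\Lambda$-profile $(f,c,\beta)$ such that the mean of $f$ is greater than $\rho\beta$.
\label{lemprofile}
\end{lemma}

\begin{proof}
For $v\in\mathbb{R}$ we set
\[
M_v=(f-v)f''-f'^2,\qquad B_v=(f-v)f'''^2-2f'f''f'''+f''^3,\qquad X_v=B_v/M_v,
\]
\[
D=f'f'''-f''^2,\qquad U=\frac{(1-f^2)f'''+2ff'f''-f'^3}{D}.
\]
The following identities hold for any smooth $f$, where the denominators are nonzero, and are checked by expansion:
\begin{gather}
E-v=\frac{M_vX-B_v}{f''X-f'''^2},\qquad E=\frac{M_0}{f''}-\frac{D^2}{f''(f''X-f'''^2)},\label{id1}\\
X_1-X_{-1}=\frac{2D^2}{M_1M_{-1}},\qquad D'-D\frac{M_v'}{M_v}=f'\,(f^{(4)}-X_v),\label{id2}\\
f+U'=\frac{M_1M_{-1}}{D^2}\Big(f^{(4)}-\frac{X_1+X_{-1}}2\Big).\label{id3}
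\end{gather}

\emph{Step 1: a differential equation.} Let $\kappa=1/(\Lambda-1)$, so that $\rho=1+2\kappa$. In the open set $\Omega\subset\mathbb{R}^4$ of the $(f,f',f'',f''')$ such that $M_1<0$ and $M_{-1}<0$, we solve
\begin{equation}
f^{(4)}=(1+\kappa)X_1-\kappa X_{-1},\qquad(f,f',f'',f''')(0)=(A,0,-A,0),
\label{ode}
\end{equation}
where $A>1$. The solution is even. By (\ref{id2}) and $D(0)=-A^2$,
\begin{equation}
D=-C_A|M_1|^{1+\kappa}|M_{-1}|^{-\kappa}
\label{first}
\end{equation}
for some constant $C_A>0$. So $D<0$, and $c_0=\kappa(X_{-1}-X_1)$ is a negative even function.

When $x$ runs over $[1,\Lambda]$, the number $X=f^{(4)}+c_0x$ runs from $X_1$ to $X_{-1}$. The affine function $v\mapsto M_vX-B_v$ is then nonnegative at $1$, nonpositive at $-1$ and not identically zero. Its slope $f'''^2-f''X$ is therefore nonzero, and (\ref{id1}) gives
\begin{equation}
E(t,f^{(4)}+c_0x)\in[-1,1]\qquad\mbox{for all }x\in[1,\Lambda].
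\label{inside}
\end{equation}

We note that $M_0=(M_1+M_{-1})/2<0$ and we set $y=f''/M_0$. Then
\begin{equation}
M_{\pm1}=M_0(1\mp y),\qquad f'^2=|M_0|(1-fy),\qquad y'=-f'D/M_0^2 .
\label{y}
\end{equation}
In particular $|y|<1$, $y(0)=1/A$, and $y'$ has the sign of $f'$. Where $f'\neq0$, we have $U=(1-f^2)/f'+(1-y^2)/y'$. Now (\ref{id2}), (\ref{id3}) and (\ref{ode}) give $f+U'=\rho$, and $U(0)=0$. Hence
\begin{equation}
\int_0^t(f-\rho)=-U(t)>\frac1{|f'(t)|}\qquad\mbox{if }f(t)=0\mbox{ and }f'(t)<0 .
\label{gain}
\end{equation}

\emph{Step 2: shooting.} We claim that there is $\delta_0>0$ such that, for each $\lambda\in[\frac12,1[$, we can find $A$ and $t_*>0$ with
\begin{equation}
f(t_*)=0,\qquad f'(t_*)<0,\qquad y(t_*)=-\lambda,\qquad\frac1{t_*}\int_0^{t_*}f\ge\rho+\delta_0 .
\label{shoot}
\end{equation}

The function $f/A$ solves the equation (\ref{ode}) with $X_{\pm1/A}$ in place of $X_{\pm1}$ and with the data $(1,0,-1,0)$. As $A\to\infty$, this equation tends to $f^{(4)}=X_0$, whose solution is $\cos t$, with $M_0=-1$. So $f/A\to\cos$ in $C^3([0,2])$ and $y\to0$ uniformly on $[0,2]$. We fix $A_0>\rho$ such that, for $A=A_0$, $f$ reaches $0$ while $|y|<\frac12$.

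From now on $A\in[\rho,A_0]$. We fix $t_0>0$ such that all these solutions exist on $[0,t_0]$ and satisfy there $f>0$ and $f''<0$, hence $y>0$. We follow the solution as long as $f\ge0$ and $y\ge-\lambda$. While $f'<0$, both $f$ and $y$ decrease, so that for $t\ge t_0$
\[
0<1-f(t_0)/A\le1-fy\le1+A .
\]
By (\ref{y}), $f'$ cannot vanish, and
\[
\Big|\frac{d\log|f'|}{df}\Big|=\frac{|f''|}{f'^2}=\frac{|y|}{1-fy}
\]
is bounded. Therefore $C^{-1}\le|f'|\le C$ for $t\ge t_0$, and $t\le t_0+CA_0$, where $C$ depends neither on $A$ nor on $\lambda$.

For fixed $\lambda$, (\ref{y}) shows that $M_0$ and $M_{\pm1}$ stay bounded and away from $0$. Then $f''=yM_0$ is bounded, $D$ is bounded by (\ref{first}), and so is $f'''=(D+f''^2)/f'$. The solution thus remains in a compact subset of $\Omega$ until a first time $t_A\le t_0+CA_0$ at which $f=0$ or $y=-\lambda$.

Since $f'(t_A)<0$ and $y'(t_A)<0$, the disjoint sets $\{A:\ f(t_A)>0\}$ and $\{A:\ y(t_A)>-\lambda\}$ are open in $[\rho,A_0]$. The second one contains $A_0$. The first one contains $\rho$, because $f\le\rho$ is incompatible with (\ref{gain}). By connectedness, some $A$ lies in neither set. We take $t_*=t_A$. As $t_*|f'(t_*)|$ is bounded independently of $\lambda$, (\ref{gain}) gives (\ref{shoot}).

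\emph{Step 3: closing the profile.} We choose $\lambda$ and $\beta$ such that $1/\lambda<\beta$ and $\rho\beta<\rho+\delta_0$. Let $E_\infty=M_0/f''=f-f'^2/f''$. At $t_*$ we have $f''=yM_0>0$ and $E_\infty=1/y=-1/\lambda$.

Given a small $\delta>0$, we leave (\ref{ode}) and extend $f$ smoothly to an interval $[t_*,t_1]$ of length less than $\delta$. We require that $f''\ge(1-\delta)f''(t_*)$ there, that $f''$ be constant near $t_1$ and that $f'(t_1)=0$. For this it suffices to let $f''$ rise quickly enough to a large constant. On $[t_*,t_1]$ we have $|f'|\le|f'(t_*)|$, so
\[
-\delta|f'(t_*)|\le f\le0,\qquad-\delta|f'(t_*)|-\frac1{(1-\delta)\lambda}\le E_\infty\le0 .
\]
For small $\delta$, $E_\infty>-\beta$ on $[t_*,t_1]$ and the mean of $f$ on $[0,t_1]$ exceeds $\rho\beta$.

It remains to define $c$. By (\ref{id1}), $E(t,X)\to E_\infty(t)$ uniformly on $[t_*,t_1]$ as $X\to-\infty$. So any sufficiently negative constant $c$ is suitable there. On a short interval $[t_2,t_*]$ we have $f''>0$ and $-\beta<E_\infty<-1$. By (\ref{inside}) and (\ref{id1}), the points $X=f^{(4)}+c_0x$ lie there in the half-line $X<f'''^2/f''$, on which $E$ is increasing in $X$ and greater than $E_\infty$. So any $c\le c_0$ gives $-\beta<E\le1$ on $[t_2,t_*]$.

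We take a smooth $c$ equal to $c_0$ on $[0,t_2]$, at most $c_0$ on $[t_2,t_*]$, and equal to a sufficiently negative constant on $[t_*,t_1]$. Even reflections at $0$ and $t_1$ extend $f$ and $c$ to smooth functions of period $2t_1$, which form the required profile.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmshanks}]
By Lemma \ref{lembase}, the admissible numbers form a half-line. Suppose that its infimum $\Lambda$ is greater than $1$, and let $(f,c,\beta)$ be given by Lemma \ref{lemprofile}. By compactness, it is also a $\Lambda'$-profile for some $\Lambda'>\Lambda$, and $\Lambda'$ is admissible. Lemma \ref{lemripple} provides a periodic sequence $\tilde h$ of mean $\mu>\rho\beta$ with $|e_{k'}(\tilde h)|<\beta$. The sequence $(\mu-\tilde h)/(\mu-\beta)$ has mean $0$, and its transform lies between $1$ and
\[
\frac{\mu+\beta}{\mu-\beta}<\frac{\rho+1}{\rho-1}=\Lambda .
\]
This contradicts the definition of $\Lambda$.
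\end{proof}

\section{Least action for discrete quadratic lagrangians}

We now come back to the operators (\ref{box}). The first result says that each of the conditions (\ref{bc}) is imposed, within any accuracy, by a fixed symbol.

\begin{proposition}
For all $\theta\in\mathbb{R}$ and $\delta>0$, some $\gamma\in\mathcal{R}$ satisfies (\ref{close}).
\label{propreal}
\end{proposition}

\begin{proof}
By Remark \ref{remEuler}, we may suppose $\theta\neq0,1$. Theorem \ref{thmshanks} gives $k\ge1$ and a periodic $h$ of mean $0$ with $e_{k-1}(h)$ as close to $1$ as we wish. Let $g=1+(1/\theta-1)h$ and let $m$ be its period. By (\ref{thetashanks}), the matrices $H_n=(g_{n+r+s})_{0\le r,s<k}$ are invertible and $|\theta_n-\theta|<\delta/2$ for all $n$. In particular $k\le m$.

We write $g_n=\sum_{\zeta^m=1}a_\zeta\zeta^n$, with $a_1=1$. The previous conditions are open, so after a small real perturbation all the $a_\zeta$ are nonzero. If $m$ is even, we shift $g$ by one step if necessary to get $(-1)^{k-1}a_{-1}>0$.

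For $K>0$, there exist real polynomials $u$ and $v$, without zeros in the closed unit disc, such that $u(1)=v(1)=1$ and
\[
u(\zeta)=K,\qquad v(\zeta)=K\zeta^{k-1}a_\zeta\qquad\mbox{if }\zeta^m=1,\ \zeta\neq1 .
\]
Indeed, the prescribed values are nonzero, conjugate at conjugate points and positive at real points. So they are the values of $e^{w}$ for some real polynomial $w$. We replace $e^w$ with a Taylor polynomial of high degree and add the Lagrange polynomial of the errors, which is real and uniformly small on the disc. Now let
\[
\gamma(z)=\frac1m\,z^{k-m}(z^m-1)\,u(1/z)\,v(z).
\]
We have $\gamma'(\zeta)=\zeta^{k-1}u(1/\zeta)v(\zeta)$ when $\zeta^m=1$. Hence $\gamma\in\mathcal{R}$ and $v(\zeta)^2/\gamma'(\zeta)=a_\zeta$. The third sequence attached to $\gamma$ in Section 3 is therefore $g$, whatever $K$ is, while $\phi_j=1+O(K^{-2})$ and $\psi_j=1+O(K^{-1})$. For large $K$, all the entries of $S_n-W_n(\theta)$ have modulus at most $\delta$, for every $n$. We conclude with Theorem \ref{thminv}.
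\end{proof}

When $b$ is not conjugate to $a$, we denote by $\mathcal{S}(\alpha,\beta)$ Hamilton's principal function of the quadratic part of $\mathcal{L}$. It is the value of $\mathcal{B}(\bx,\dot\bx)$ on the extremal of this functional with $\bx(a)=\alpha$ and $\bx(b)=\beta$. We can now state our main result.

\begin{theorem}
Let $\mathcal{L}$ be a restoring quadratic lagrangian on $[a,b]$. The three properties below are equivalent.
\begin{enumerate}
\item[(a)] Some $\gamma\in\mathcal{R}$ has the L.A.P. for $\mathcal{L}$.
\item[(b)] For some $\theta\in\mathbb{R}$, the classical second variation is positive definite under the single boundary condition (\ref{bc}), that is to say $\mathcal{J}(\mathcal{L})\neq\emptyset$.
\item[(c)] No point of $]a,b]$ is conjugate to $a$, and there exists $\theta\in\mathbb{R}$ such that $\mathcal{S}(-\theta\xi,(1-\theta)\xi)>0$ for all nonzero $\xi\in\mathbb{R}^d$.
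\end{enumerate}
\label{thmmain}
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$. This follows from Proposition \ref{propnec}.\\
$(b)\Rightarrow(a)$. We combine Lemma \ref{lemsuff} and Proposition \ref{propreal}.\\
$(b)\Leftrightarrow(c)$. The functions of $H_0^1$ satisfy (\ref{bc}) for every $\theta$. By Jacobi's theorem \cite{GF}, $\mathcal{B}(\bx,\dot\bx)$ is positive definite on $H^1_0$ if and only if $]a,b]$ contains no point conjugate to $a$. In that case each $\bx\in H^1$ is the sum of some $\bx_0\in H_0^1$ and of the extremal with the same end values, and $\mathcal{B}(\bx,\dot\bx)=\mathcal{B}(\bx_0,\dot\bx_0)+\mathcal{S}(\bx(a),\bx(b))$. Finally, (\ref{bc}) means that $(\bx(a),\bx(b))=(-\theta\xi,(1-\theta)\xi)$ for some $\xi$. So $(b)$ and $(c)$ hold for the same values of $\theta$.
\end{proof}

Let us apply these results to the harmonic oscillator.

\begin{theorem}
We have $\tau(\gamma)\le\pi/2$ under each of the conditions $(i)$, $(ii)$, $(iii)$ of Theorem \ref{thmbarrier}, with equality for Euler's operators. Moreover $\tau(\gamma)<\pi$ for all $\gamma\in\mathcal{R}$, and $\sup_{\gamma\in\mathcal{R}}\tau(\gamma)=\pi$.
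\end{theorem}

\begin{proof}
Let $\mathcal{L}=\frac12(\dot x^2-\omega^2x^2)$ and $\varphi=\omega(b-a)>0$. If $\varphi\ge\pi$, there is a conjugate point and $\mathcal{J}(\mathcal{L})$ is empty. If $\varphi<\pi$, then
\[
\mathcal{S}(\alpha,\beta)=\frac\omega4\Big((\beta-\alpha)^2\cot\frac\varphi2-(\beta+\alpha)^2\tan\frac\varphi2\Big),
\]
so that $\mathcal{J}(\mathcal{L})=\{\theta:\ |1-2\theta|<\cot(\varphi/2)\}$. This interval contains $0$ or $1$ if and only if $\varphi<\pi/2$. By (\ref{tau}), the first claim follows from Theorem \ref{thmbarrier} and Remark \ref{remEuler}, and the value of the supremum follows from Theorem \ref{thmmain}.

Suppose that $\tau(\gamma)=\pi$. Letting $\varphi$ tend to $\pi$ in Proposition \ref{propnec}, we get $\theta_n=1/2$ for all $n$. Let $w=g-2$ and $D_j^n=\det(w_{n+r+s})_{0\le r,s<j}$. By (\ref{thetashanks}), $D_k^n=0$ for all $n$. On the other hand, $w$ is a combination of the $m\ge k$ sequences $(\zeta^n)$, $\zeta\in Z$, with nonzero coefficients.

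We finish with Kronecker's classical argument. Let $j$ be the least integer such that $D_{j+1}^n=0$ for all $n$, so that $1\le j<k$. The Desnanot--Jacobi identity gives $D_j^nD_j^{n+2}=(D_j^{n+1})^2$. One zero of $n\mapsto D_j^n$ would spread to all $n$, so there is none. Two consecutive Hankel matrices of size $j+1$ then have rank $j$ and share $j$ independent rows, so they have the same kernel. Thus $w$ satisfies a linear recurrence with constant coefficients of order at most $j<m$, which is impossible.
\end{proof}

\begin{remark}\rm
For the oscillator, Jacobi's condition alone implies $(c)$. This is not so in general. For a charge in a uniform magnetic field, $\mathcal{L}=\frac12|\dot\bx|^2+\frac\omega2(x_1\dot x_2-x_2\dot x_1)$, the first conjugate point is at $\omega(b-a)=2\pi$. But $\mathcal{S}(\alpha,\beta)=\frac\omega4|\beta-\alpha|^2\cot\frac{\omega(b-a)}2$ for collinear $\alpha,\beta$. So if $\pi\le\omega(b-a)<2\pi$, the classical action is least and no real consistent operator has the L.A.P. If $\omega(b-a)<\pi$, Euler's operators already have it.
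\end{remark}

\begin{remark}\rm
The implication $(b)\Rightarrow(a)$ does not use the sign of $Q$. Our proof of the converse does, and we make no claim about it when $Q$ has positive eigenvalues.
\end{remark}

\begin{remark}\rm
The proof of Theorem \ref{thmshanks} is by contradiction and gives no bound on the length $N$ needed to reach a given $\tau<\pi$. Theorem \ref{thmbarrier} shows that $N\ge4$ is necessary to exceed $\pi/2$. We do not know the least possible value.
\end{remark}

\end{document}
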